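# Nearly Tightest Safe Linear Estimators for Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous global optimization needs linear estimators that remain valid when their coefficients are floating-point numbers. Borradaile and Van Hentenryck gave two classes of such safe estimators and compared estimators within and between these classes, neglecting the rounding of the intercept. This paper introduces a third class and compares it with *all* safe estimators, neglecting no rounding. It applies to separable functions whose terms, minus a linear function, can be maximized exactly, and hence to every rational hyperplane. In dimension $n$, it comes within a factor $1+\kappa/K$ of the least mean error using $nK\min\{n,K\}$ exact operations, up to factors polynomial in $\log(nK)$, the precision and the exponent range. Here $K$ is any positive integer, and $\kappa$ is the largest ratio of absolute midpoint to radius among the variable ranges. When the format is part of the input, the exact problem is NP-hard, and the exponent 1 of $K$ is optimal under the Strong Exponential Time Hypothesis. The paper also determines the typical least error for random hyperplanes on small boxes, and treats nonseparable functions and interval coefficients.

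## 1 Introduction

A branch and bound solver for nonlinear programs typically replaces each nonlinear term by linear functions that bound it on the current box. These functions are stored in floating point, and a careless rounding may cut off solutions. A rigorous solver therefore needs *safe* estimators [15], together with rigorous bounds on the resulting linear programs [16]. Safety weakens the relaxation, and one would like to lose as little as possible.

Borradaile and Van Hentenryck [3] studied this question for arbitrary functions. Their class-1 and class-2 estimators round each slope of an overestimating hyperplane up or down and then correct the intercept. Their Theorem 9 identifies the best of the $2^n$ class-1 estimators, and their Theorem 11 shows that the corresponding class-2 estimator, when it exists, is tighter. Both comparisons neglect the rounding of the intercept, and neither considers other slopes.

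Safe rounding was later developed for further estimators [12], affine relaxations [17] and cutting planes [9, 10]. The idea of choosing machine coefficients jointly comes from two-sided polynomial approximation [5, 6, 7], where NP-hardness is also known [6]. We know of no earlier polynomial-time method in variable dimension that has a guarantee relative to the tightest safe estimator.

This paper makes four contributions.

1. It presents class-3 estimators for separable functions, assuming exact univariate maximization. Their error is at most $1+\kappa/K$ times that of *every* safe estimator (Theorem 2). The parameter $\kappa$ is at most 1 when the box contains the origin, and for a fixed format and fixed $K$ the cost is nearly linear in $n$. Since hyperplanes are separable, the result covers the problem posed in [3], for any function with a rational overestimating hyperplane.
2. It shows that this trade-off is essentially the right one when the format is part of the input. Finding the tightest estimator is NP-hard, and under the Strong Exponential Time Hypothesis (SETH) the exponent of $K$ cannot be lowered below 1 (Theorem 3).
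3. It quantifies the possible gain. For random hyperplanes on boxes of small radius $r$, with data near 1 and floating-point spacing $u$, the least error typically has order $u(nr)^{n/(n+1)}$. The rules of [3] typically incur an error above $u/6$ (Theorem 4).
4. It shows that separability cannot be dropped in variable dimension unless P = NP, while rational functions can be handled exactly in fixed dimension (Theorems 5 and 6). It also extends the guarantee to coefficients known only through intervals (Theorem 7).

The algorithms adapt known knapsack techniques: rounded lists of partial solutions [13], divide-and-conquer merging [4, 8], and monotone matrix searching [2, 8]. An approximation scheme for separable convex knapsack problems appears in [11]. In our problem the slopes range over an exponentially large, unevenly spaced set, and the error is a tiny difference of large signed terms. Lemma 4 is what makes a relative guarantee possible.

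Section 2 states the problem, Section 3 constructs the estimators, and Section 4 studies their tightness. Sections 5 and 6 treat nonseparable functions and interval coefficients.

## 2 Definitions and Problem Statement

We discuss overestimators. Underestimators follow by negation. The floating-point numbers, or floats, are

$$\mathcal F=\{M2^e : M,e\in\mathbb Z,\ |M|<2^p,\ e_{\min}\le e\le e_{\max}\}.$$

The domain is a box $X=\prod_{i=1}^n[\underline x_i,\overline x_i]$, where $\underline x_i<\overline x_i$ are floats. Let $c_i$ and $r_i$ be the midpoint and radius of the $i$th interval, and put

$$\kappa=\max_i |c_i|/r_i .$$

**Definition 1 (Safe Overestimators and Their Error).** *Let $g:X\to\mathbb R$ be continuous. A pair $(a,\beta)\in\mathcal F^n\times\mathcal F$ is a safe overestimator of $g$ if $a\cdot x+\beta\ge g(x)$ on $X$. Its error $E(a,\beta)$ is the mean of $a\cdot x+\beta-g(x)$ over $X$. The least error of a safe overestimator is $E^*$.*

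This is the error of [3] divided by the volume of $X$. For a hyperplane $g(x)=m\cdot x+b$, we have $E(a,\beta)=\beta-b+c\cdot(a-m)$. Minimizing the gap over $X$ shows that in this case a floating-point pair is safe exactly when

$$E(a,\beta)\ \ge\ \sum_i r_i|a_i-m_i|. \tag{1}$$

**Definition 2 (Separable Functions).** *The function $g$ is separable if $g(x)=\sum_i g_i(x_i)$ with each $g_i$ continuous. Its intercept functions are*

$$w_i(\alpha)=\max\{g_i(x)-\alpha x:\ \underline x_i\le x\le\overline x_i\}.$$

Each $w_i$ is convex, being a maximum of affine functions.

**Notations.** We write $\lceil y\rceil$ for the least float that is at least $y$, and put $B=p+|e_{\min}|+|e_{\max}|$. Every float is a multiple of $2^{-B}$ and has magnitude below $2^B$. If $U$ is a power of two, the definition of $\mathcal F$ gives:

$$\text{every float that is at least } 2^{p-1}U \text{ is a multiple of } U. \tag{2}$$

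An *operation* is an exact arithmetic operation, a comparison, an integer part, or an exact evaluation of some $w_i$. The notation $\tilde O$ hides factors polynomial in $B$ and $\log(nK)$. A convex function can be minimized over consecutive floats, or over an arithmetic progression of floats, with $O(B)$ evaluations, by binary search on the sign of consecutive differences. In statements about polynomial time, $p$, $e_{\min}$ and $e_{\max}$ are given in unary.

**The Problem.** We seek a safe overestimator whose error is close to $E^*$. Two examples in IEEE double precision show that rounding the slopes in the usual ways does not achieve this. Let $u=2^{-52}$.

First, *the slope must depend on the intercept*, even when $\kappa=1$. Let $X=[0,1]$, $\theta=2^{-401}$ and $g(x)=(\theta+\theta^2u)x+b$.

- If $b=0$, the safe line $\theta x+\theta^2u$ has error $\theta^2u/2$. By (1), every other slope gives error at least $\theta u/4$.
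- If $b=1$, the slope $\theta$ forces $\beta\ge1+u$ and an error of at least $u/2$. The safe line $(\theta+\theta u)x+1$ has error below $\theta u/2$.

Any rule that selects the slope from $m$ and $X$ alone thus loses a factor of at least $2^{400}$ on one of these instances. This includes rounding to nearest and the selection rules of [3].

Second, *the best slope need not be a rounding of the exact slope*, contrary to a remark in [3, Section 3.1]. Let $g(x)=x^2$, $\underline x=1+2^{-27}$ and $\overline x=\underline x+2^{-51}$. The secant has mean error $E_0=\frac23u^2$, and its slope $\underline x+\overline x$ is a float. Rounding up its intercept gives error $E_0+2^{-54}+2^{-78}$. The safe line $(1+\overline x)x-\overline x$ exceeds the secant by $(\underline x-1)(\overline x-x)$. Its error is $E_0+2^{-79}$, which is more than $2^{25}$ times smaller.

## 3 Safe Linear Overestimators for Separable Functions

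Throughout this section $g$ is separable. We reduce the problem to finding a short list of slope vectors, and then construct such lists.

### 3.1 A Third Class of Safe Overestimators

Let $a_i^0$ minimize the convex function $w_i(\alpha)+c_i\alpha$ over $\mathcal F$. For $I\subseteq\{1,\dots,n\}$ and $a\in\mathcal F^I$, define

$$w(a)=\sum_{i\in I}w_i(a_i),\qquad v(a)=\sum_{i\in I}c_i(a_i-a_i^0),\qquad V(a)=\sum_{i\in I}|c_i(a_i-a_i^0)|.$$

Put $\omega=2^{-2B-1}$. Both $v(a)$ and $V(a)$ are multiples of $\omega$, and $|v(a)|\le V(a)\le n/\omega$. When $I=\{1,\dots,n\}$ and $\beta\in\mathcal F$,

$$(a,\beta)\text{ is safe}\iff\beta\ge w(a),\qquad E(a,\beta)=\beta+v(a)+C, \tag{3}$$

where $C$ does not depend on $(a,\beta)$. A tiny increase in $w$ can push the intercept to the next float. We will therefore approximate $v$ but never let $w$ increase.

**Definition 3 (Replacements and Lists).** *Let $a,a'\in\mathcal F^I$. We call $a'$ a $\delta$-replacement of $a$ if*

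$$w(a')\le w(a)\quad\text{and}\quad|v(a')-v(a)|\le\delta.$$

*A $K$-list for $I$ is a subset of $\mathcal F^I$ that contains a $(V(a)/K)$-replacement of every $a\in\mathcal F^I$.*

Replacements can be applied in succession, or concatenated over disjoint index sets. In both cases their tolerances add.

Given a list for $\{1,\dots,n\}$, discard its members with $w(a)>\max\mathcal F$. The *class-3 estimator* of the list is a pair $(a,\lceil w(a)\rceil)$ minimizing $\lceil w(a)\rceil+v(a)$ over the remaining members.

**Theorem 1 (Safe Linear Overestimators, Class 3).** *Let $g$ be separable and let $(a,\beta)$ be any safe overestimator of $g$. The class-3 estimator of a $K$-list exists, is safe, and has error at most $E(a,\beta)+V(a)/K$.*

*Proof.* Let $a'$ be the replacement of $a$ in the list. Since $w(a')\le w(a)\le\beta\in\mathcal F$, it is not discarded, and $\lceil w(a')\rceil\le\beta$. Also $v(a')\le v(a)+V(a)/K$. The claims follow from (3). □

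### 3.2 Lists for Univariate Functions

Suppose that the real line is partitioned into intervals, called cells. To *thin* a set of slope vectors is to keep, for each cell, one vector of least $w$ among those whose $v$ lies in that cell.

For a positive integer $N$, the *$N$-cells* are $\{0\}$ and the intervals

$$\pm\big[\,2^j(1+k/N),\ 2^j(1+(k+1)/N)\,\big),\qquad j\in\mathbb Z,\quad k=0,\dots,N-1.$$

Two numbers $y,y'$ in the same $N$-cell satisfy $|y'-y|\le|y|/N$. Every nonzero value of $v$ has magnitude between $\omega$ and $n/\omega$, so only $\tilde O(N)$ cells are relevant.

**Lemma 1 (Univariate Lists).** *An $N$-list for $\{i\}$ of size $\tilde O(N)$ can be computed in $\tilde O(N)$ operations.*

*Proof.* Thinning all of $\mathcal F$ with the $N$-cells gives an $N$-list. The slopes whose $v$ lies in a given cell are consecutive floats, so $w_i$ can be minimized over them by binary search. □

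### 3.3 Lists for Multivariate Functions

We give two constructions. The first is nearly linear in $n$, and the second is nearly linear in $K$.

**Lemma 2 (Lists by Pairwise Merging).** *A $K$-list for $\{1,\dots,n\}$ can be computed in $\tilde O(nK^2)$ operations.*

*Proof.* Place the indices at the leaves of a balanced binary tree. Give the leaves height 1, let $D=O(\log 2n)$ be the height of the root, and put $N=2DK$. At a leaf, use Lemma 1. At an inner node, form all concatenations of members of the two child lists and thin them with the $N$-cells. Every list has size $\tilde O(K)$, so each node costs $\tilde O(K^2)$ operations.

Let $\gamma_h=(1+1/N)^h-1$. We show that the list at a node of height $h$ contains a $\gamma_hV(a)$-replacement of every vector $a$ on its indices. This holds at the leaves.

At an inner node, since $V$ is additive, some concatenation $a'$ is a $\gamma_{h-1}V(a)$-replacement of $a$. In particular, $|v(a')|\le(1+\gamma_{h-1})V(a)$. After thinning, the tolerance is at most

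$$\Big(\gamma_{h-1}+\frac{1+\gamma_{h-1}}N\Big)V(a)=\gamma_hV(a).$$

Finally, $\gamma_D\le\exp(1/(2K))-1\le1/K$. □

**Lemma 3 (Lists by Successive Extension).** *A $K$-list for $\{1,\dots,n\}$ can be computed in $\tilde O(n^2K)$ operations.*

*Proof.* Fix a power of two $T\in[\omega,2n/\omega]$ and put $\delta=T/(6nK)$. We construct sets $L_0,\dots,L_n$, each of size $O(nK)$, such that

$$L_i\subseteq\mathcal F^i\text{ contains a }3i\delta\text{-replacement of every }a\in\mathcal F^i\text{ with }V(a)\le T. \tag{4}$$

The union of the sets $L_n$ over the $O(B+\log n)$ values of $T$ is then a $K$-list. Indeed, if $V(a)>0$, choose $T\in[V(a),2V(a))$, so that $3n\delta\le V(a)/K$. If $V(a)=0$, choose $T=\omega$. Then $v$ changes by a multiple of $\omega$ of magnitude at most $\omega/2$, that is, by zero.

Let $L_0$ consist of the empty vector, and suppose that $L_{i-1}$ is known. If $c_i=0$, then $a_i^0$ is a $0$-replacement of every slope, and we append it to all members of $L_{i-1}$. Assume now that $c_i\ne0$.

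*Sampling the slopes.* The set $\mathcal F$ is the union of at most $B+1$ progressions $P=\{M2^e:|M|<2^p\}$. Fix one of them. Let $\alpha_0$ minimize $w_i$ on $P$, and put $\rho=|c_i|2^e$.

- If $\rho\le\delta$, let $h$ be the largest integer with $h\rho\le\delta$, and let $q=1$.
- If $\rho>\delta$, let $h=1$, and let $q$ be the least positive integer with $\rho/q\le\delta$.

In both cases $\delta'=h\rho/q$ lies in $(\delta/2,\delta]$. For $k\in\mathbb Z$, put $\alpha_k=\alpha_0+k\,\mathrm{sign}(c_i)\,h2^e$.

Every $\alpha\in P$ reaches some $\alpha_k\in P$ by moving fewer than $h$ steps toward $\alpha_0$. By convexity this does not increase $w_i$, and it changes $v$ by at most $(h-1)\rho\le\delta$. Hence $\alpha_k$ is a $\delta$-replacement of $\alpha$.

*Forming $L_i$.* Thin the set

$$\{(y,\alpha_k):\ y\in L_{i-1},\ \alpha_k\in P\}$$

with the cells $[l\delta',(l+1)\delta')$, $l\in\mathbb Z$, retaining only the $O(nK)$ cells that meet $[-2T,2T]$. Take the union of the results over all progressions, and thin it with the cells $[l\delta,(l+1)\delta)$. The result is $L_i$, and it has size $O(nK)$.

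To check (4), let $a\in\mathcal F^i$ have $V(a)\le T$. By induction and the sampling step, some $(y,\alpha_k)$ is a $(3i-2)\delta$-replacement of $a$. Its $v$ has magnitude at most $T+3n\delta\le2T$, so its cell is retained. Each of the two thinnings adds at most $\delta$ to the tolerance.

*Cost.* The first thinning must be done without listing all pairs. Let $j(y)$ be the index of the $\delta'$-cell containing $v(y,\alpha_0)$. Then $v(y,\alpha_k)$ lies in cell $j(y)+kq$. Put $f(k)=w_i(\alpha_k)$ if $\alpha_k\in P$, and $f(k)=+\infty$ otherwise. This is a convex sequence. The vector kept in cell $l$ is found by minimizing

$$H(l,y)=w(y)+f\big((l-j(y))/q\big)$$

over the $y\in L_{i-1}$ with $j(y)\equiv l\pmod q$.

Group the rows $l$ and the columns $y$ by residue. Within each group, sort the rows by $l$ and the columns by $j(y)$. The finite entries of a row are those with $j(y)$ in a known interval, so rows with no finite entry can be removed by binary search.

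The first minimizing column is nondecreasing in the row. Suppose instead that rows $l<l'$ have first minimizers $y'$ and $y$ respectively, with $y$ before $y'$. Write $j=j(y)\le j'=j(y')$. Adding $H(l,y')<H(l,y)$ and $H(l',y)\le H(l',y')$, whose left sides are finite, gives

$$f\Big(\frac{l-j'}q\Big)+f\Big(\frac{l'-j}q\Big)<f\Big(\frac{l-j}q\Big)+f\Big(\frac{l'-j'}q\Big).$$

The arguments on the right lie between those on the left and have the same sum. This contradicts convexity.

We may therefore solve the middle row and recurse on the rows above and below it, splitting the columns at its first minimizer. Each of the $O(\log(2nK))$ levels inspects $O(nK)$ entries over all groups. Thus $L_i$ costs $\tilde O(nK)$ operations. Summing over $i$ and $T$ proves the lemma. □

## 4 Tightness of Safe Linear Overestimators

### 4.1 Results on Class-3 Estimators

It remains to bound the term $V(a)$ in Theorem 1. The idea is that two lines lying above the same function, both close to it on average, must have similar slopes. No smoothness or convexity of the function is needed.

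**Lemma 4 (Slopes of Tight Estimators).** *If $g$ is separable and $(a,\beta)$ is safe, then $V(a)\le4\kappa E(a,\beta)$.*

*Proof.* The line $\ell_{i,\alpha}(x)=\alpha x+w_i(\alpha)$ lies above $g_i$. Let $E_i(\alpha)$ be the mean of $\ell_{i,\alpha}-g_i$. It differs from $w_i(\alpha)+c_i\alpha$ by a constant, so $E_i(a_i^0)\le E_i(a_i)$. Since $\beta\ge w(a)$, we also have $\sum_iE_i(a_i)\le E(a,\beta)$.

Let $d=\ell_{i,a_i}-\ell_{i,a_i^0}$. By the triangle inequality, the mean of $|d|$ is at most $E_i(a_i)+E_i(a_i^0)\le2E_i(a_i)$. On the other hand,

$$|d(c_i+y)|+|d(c_i-y)|\ge2|a_i-a_i^0|\,|y|.$$

Averaging over $|y|\le r_i$ shows that the mean of $|d|$ is at least $r_i|a_i-a_i^0|/2$. Hence

$$|c_i(a_i-a_i^0)|\le\kappa r_i|a_i-a_i^0|\le4\kappa E_i(a_i).$$

Summing over $i$ gives the result. □

We can now state the main result.

**Theorem 2 (Tightness of Class-3 Safe Overestimators).** *Let $g$ be a separable function that has a safe overestimator on $X$, and let $K$ be a positive integer. In $\tilde O(nK\min\{n,K\})$ operations, including exact evaluations of the $w_i$, one can compute a safe overestimator with error at most*

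$$(1+\kappa/K)\,E^*.$$

*Proof.* Compute $a^0$ in $\tilde O(n)$ operations. Compute a $4K$-list by the cheaper of Lemmas 2 and 3, and return its class-3 estimator. Apply Theorem 1 and Lemma 4 to a safe overestimator of error $E^*$. □

Suppose that the $g_i$ are piecewise quadratic, with rational coefficients and breakpoints. Each maximum defining $w_i$ is then attained at an endpoint, a breakpoint or a rational stationary point, and all numbers in the algorithm have polynomial length. The running time in bit operations is at most $K$ times a polynomial in $\log K$ and the input length.

The problem posed in [3] is to find a floating-point hyperplane above a given real one. It is a special case.

**Corollary 1 (Rounding an Overestimating Hyperplane).** *Let $g$ be any continuous function on $X$. Let $\ell\ge g$ be a rational hyperplane that has a safe overestimator. Theorem 2, applied to $\ell$, gives a safe overestimator of $g$ whose error is at most $1+\kappa/K$ times that of every floating-point hyperplane lying above $\ell$ on $X$.*

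*Proof.* Measuring errors from $g$ instead of $\ell$ adds the same nonnegative constant to all of them. □

The competitors in Corollary 1 include all class-1 and class-2 estimators derived from $\ell$. Adding the slope vector of any one of them to the list ensures that the class-3 estimator is at least as tight as that one.

### 4.2 Results on the Cost of Tightness

Subset Sum asks, for positive integers $s_1,\dots,s_n,t$, whether $s\cdot z=t$ for some $z\in\{0,1\}^n$. It is NP-complete. Abboud, Bringmann, Hermelin and Shabtay [1] proved that, under SETH, for every $\varepsilon>0$ there is an $\eta>0$ such that it cannot be solved in time $O(t^{1-\varepsilon}2^{\eta n})$.

**Theorem 3 (Limits on Efficient Tightness).** *Let the input consist of a rational hyperplane $g$, a box and a floating-point format. Fix $\varepsilon\in(0,1)$.*

*(a) Unless P = NP, no polynomial-time algorithm finds a safe overestimator of error $E^*$ on all boxes with $\kappa=1$. Nor does one achieve error at most $(1+\kappa^{1-\varepsilon})E^*$ on all boxes.*

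*(b) Under SETH, no algorithm achieves error at most $(1+\kappa/K)E^*$ in time $K^{1-\varepsilon}$ times a polynomial in the input length. This holds even if $\kappa$ is fixed to any one of $1,2,4,\dots$. It also holds under the restriction $K=\kappa$.*

*Proof.* Take a Subset Sum instance and put $S=\sum_is_i$. We may assume that $\max_i s_i\le t\le S$. Let $\kappa\ge1$ be a power of two, and let $U$ be the least power of two above $\kappa S$. Then $U\ge2\kappa$. Choose

$$2^p=8U,\qquad e_{\min}=-p,\qquad e_{\max}=\log_2U,\qquad A=6U.$$

The box has $c_i=\kappa s_i$ and $r_i=s_i$. Its endpoints are nonnegative integers below $2U$, hence floats. The hyperplane has

$$m_i=A+\tfrac12,\qquad b=AU+\kappa t-(\kappa+1)S/2.$$

Writing $z_i=a_i-A$, we obtain

$$E(a,\beta)=S/2+\kappa(s\cdot z-t)+(\beta-AU). \tag{5}$$

By (1), safety means that $E(a,\beta)\ge\sum_is_i|z_i-\frac12|$. A solution $z$ of Subset Sum, together with $\beta=AU$, thus gives a safe overestimator of error $S/2$.

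Conversely, let a safe overestimator have error $E<S/2+\kappa$. Then $\sum_is_i|z_i-\frac12|\le E<U$, so $a_i>5U>2^{p-1}$. By (2), $z$ is integral, and therefore $E\ge S/2$.

Moreover, $|s\cdot z-t|<U+S/2<2U$, and (5) gives

$$|\beta-AU|<\kappa+2\kappa U<2U^2.$$

Hence $\beta>4U^2=2^{p-1}U$, and $\beta$ is a multiple of $U$ by (2). Now (5) shows that $E-S/2$ is a multiple of $\kappa$, so $E=S/2$. Safety then forces $z\in\{0,1\}^n$. Finally, $\kappa(s\cdot z-t)=AU-\beta$ is a multiple of $U$ of magnitude at most $\kappa S<U$. Thus $s\cdot z=t$.

It follows that any algorithm with approximation factor at most $1+\kappa/S$ decides the instance. The input length is polynomial in $n$ and $\log(\kappa S)$.

For (a), take $\kappa=1$, or fix an integer $j\ge1/\varepsilon$ and take the least power of two $\kappa\ge S^j$. For (b), take $K=S$ with the fixed value of $\kappa$, or take $K=\kappa\in[S,2S)$. Since $S\le nt$, Subset Sum would be solved in time $t^{1-\varepsilon}\mathrm{poly}(n,\log t)$, contradicting [1]. □

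### 4.3 Comparison with Class-1 and Class-2 Estimators

The examples of Section 2 were contrived. We now show that large gains are typical on small boxes.

Let $u=2^{1-p}$, and assume that all multiples of $u$ in $[0,2]$ are floats. Fix a positive multiple $r$ of $u$. Draw $m_1,\dots,m_n,b$ uniformly from $[3/2,7/4]$, and draw each $\overline x_i$ uniformly from the multiples of $u$ in $(1,2]$, all independently. Put $\underline x_i=\overline x_i-2r$ and $g(x)=m\cdot x+b$. The proof below uses the first and second moment methods familiar from metric Diophantine approximation.

**Theorem 4 (Typical Error on Small Boxes).** *In this model, let $\sigma=(nr)^{n/(n+1)}$ and suppose that $1\le\lambda\le1/(8\sigma)$. With probability at least $1-2\lambda^{-(n+1)}$,*

$$\frac{\sigma u}{6\lambda}\le E^*\le6\lambda\sigma u.$$

*In contrast, a safe overestimator whose slopes are selected from $m$ and $X$ alone has error above $u/6$ with probability at least $5/6$.*

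*Proof.* The assumptions give $u\le r\le nr\le\sigma\le1/8$. We have

$$w(a)=b-c\cdot(a-m)+r\|a-m\|_1,\qquad E(a,\beta)=r\|a-m\|_1+\beta-w(a).$$

Since $X\subseteq[0,2]^n$, also $|w(a)-b|\le2\|a-m\|_1$. Let $R(a)$ be the fractional part of $-w(a)/u$, so that $w(a)+uR(a)$ is the least multiple of $u$ that is at least $w(a)$. Given $m$ and $X$, the variable $R(a)$ is uniform on $[0,1)$, because $b/u$ is uniform modulo 1.

*Lower bounds.* Let $\tau\le1/6$, and let $(a,\beta)$ be safe with error at most $\tau u$. Then $\|a-m\|_1\le\tau u/r\le1/6$, so $\beta$ and all the $a_i$ are at least 1. By (2), they are multiples of $u$, and hence $R(a)\le\tau$. Taking $\tau=1/6$ proves the last claim of the theorem.

The vector $m/u$ is uniform modulo $\mathbb Z^n$. The expected number of $a\in(u\mathbb Z)^n$ with $\|a-m\|_1\le\tau u/r$ is therefore the volume $(2\tau/r)^n/n!$. Using $n!\ge(n/3)^n$ and $(nr)^n=\sigma^{n+1}$, we get

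$$\Pr(E^*\le\tau u)\le\tau\Big(\frac{6\tau}{nr}\Big)^n\le\Big(\frac{6\tau}\sigma\Big)^{n+1}.$$

For $\tau=\sigma/(6\lambda)$, the right side is $\lambda^{-(n+1)}$.

*Upper bound.* Now let $\tau$ be the power of two in $[2\lambda\sigma,4\lambda\sigma)$. Then $\tau\le1/4$. Condition on $m$, and put

$$\mathcal A=\{a\in(u\mathbb Z)^n:\ |a_i-m_i|\le\tau u/(2nr)\text{ for all }i\}.$$

As $\tau/(nr)\ge2$, each coordinate has at least $\tau/(2nr)\ge\lambda\sigma/(nr)$ values. Thus $\tau|\mathcal A|\ge\lambda^{n+1}$.

Every $a\in\mathcal A$ has $\|a-m\|_1\le\tau u/(2r)\le1/8$. So $a\in\mathcal F^n$ and $w(a)\in[5/4,2]$. If $R(a)<\tau$, the intercept $w(a)+uR(a)$ gives a safe overestimator with error below $3\tau u/2<6\lambda\sigma u$.

The events $R(a)<\tau$, for $a\in\mathcal A$, are pairwise independent. To see this, take $a'\ne a$ in $\mathcal A$ and put $k=(a'-a)/u$. Modulo 1,

$$R(a')\equiv R(a)+k\cdot c+\text{constant},$$

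and $R(a)$ is independent of $c$. Choose $i$ with $k_i\ne0$, and let $2^\nu$ be the largest power of two dividing $k_i$. Modulo 1, $k_ic_i$ is uniform on the multiples of $2^\nu u$. Since $2^\nu u\le|k_i|u\le\tau$, this spacing divides $\tau$. Given $R(a)$ and the other coordinates of $c$, the event $R(a')<\tau$ therefore has probability exactly $\tau$.

By Chebyshev's inequality, the probability that none of these events occurs is at most $1/(\tau|\mathcal A|)\le\lambda^{-(n+1)}$. □

The selection rules of [3] thus typically lose a factor of order at least $(nr)^{-n/(n+1)}$. In one variable this is $r^{-1/2}$.

## 5 Safe Linear Overestimators for Nonseparable Functions

For a nonseparable function, Corollary 1 competes with the estimators above a given hyperplane. Competing with all estimators is hard, even for concave functions and $\kappa=0$.

**Theorem 5 (Hardness without Separability).** *Fix integers $p\ge2$ and $k\ge1$, and let the exponent range be part of the input. Let $g$ be a concave piecewise linear function on $[-1,1]^n$, given as the value function of a linear program. Unless P = NP, no polynomial-time algorithm always finds a safe overestimator with error at most $2^{n^k}E^*$.*

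*Proof.* Take a Subset Sum instance with $t\le\sum_is_i$, so that $Z=\{z\in[0,1]^n:s\cdot z=t\}$ is nonempty. Let $A=2^{p-1}$, $e_{\min}=-p$, $e_{\max}=n^k+n$ and $U=2^{e_{\max}}$. Define

$$g(x)=AU+A\sum_ix_i+\min_{z\in Z}z\cdot x.$$

The last term is at least $-n$, and it lies below a linear function of mean zero. Hence $E(a,\beta)=\beta-AU+\mu$ for a constant $\mu\in[0,n]$.

Safety at $x=0$ requires $\beta\ge AU$. By the separating hyperplane theorem, $(a,AU)$ is safe exactly when $(a_i-A)_i\in Z$. By (2), the only floats in $[A,A+1]$ are its endpoints. So $\beta=AU$ is possible exactly when the instance is solvable, and then $E^*\le n$. Otherwise (2) forces $\beta\ge AU+U$, and $E^*\ge U>n2^{n^k}$. The assumed algorithm would distinguish these cases. □

In fixed dimension the exact optimum is accessible, whatever the value of $\kappa$. This is a direct application of a theorem of Khachiyan and Porkolab [14]. Let a convex set be defined by a first-order formula over the reals with a fixed number of free and quantified variables. Their theorem says that a coordinate can be minimized over its integer points in time polynomial in the formula length, the degrees and the coefficient lengths.

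**Theorem 6 (Tightest Overestimators in Fixed Dimension).** *Fix $n$. Let $g=P/Q$, where $P$ and $Q$ are densely encoded integer polynomials and $Q>0$ on $X$. In polynomial time, one can find a safe overestimator of error $E^*$ or determine that no safe overestimator exists.*

*Proof.* Enumerate the at most $(B+1)^{n+1}$ exponent vectors $(e_0,\dots,e_n)$. For each, write $\beta=M_02^{e_0}$ and $a_i=M_i2^{e_i}$, and consider the real points $(M_0,\dots,M_n,y)$ satisfying

$$|M_i|\le2^p-1,\qquad \omega y\ge\beta+c\cdot a,\qquad \forall x\in X:\ Q(x)(a\cdot x+\beta)\ge P(x).$$

This set is an intersection of half-spaces, hence convex. For integral $M_i$, the number $(\beta+c\cdot a)/\omega$ is an integer, so minimizing $y$ over the integer points minimizes the error. Apply [14] and keep the best result. □

This covers the terms $x^k$, $xy$ and $x/y$ used as examples in [3].

## 6 Safe Linear Programs

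The estimators of [3] can be computed from enclosures of the coefficients. Class-3 estimators need no more information than that. Suppose that a hyperplane $\ell(x)=m\cdot x+b$ is known only to satisfy

$$m_i\in[\underline m_i,\overline m_i]\quad(1\le i\le n),\qquad \ell(z)\le\gamma, \tag{6}$$

for a given point $z$ and bound $\gamma$. The choice $z=0$ gives the data of a class-1 estimator. Taking for $z$ a vertex at which $\ell$ touches $g$ gives the data of a class-2 estimator.

**Theorem 7 (Tightness for Interval Coefficients).** *Let the data in (6) be rational, and suppose that some floating-point hyperplane is safe for every $\ell$ satisfying (6). In $\tilde O(nK\min\{n,K\})$ rational operations, one can find such a hyperplane whose error, measured from the pointwise maximum of these $\ell$, is within a factor $1+\kappa/K$ of the least possible.*

*Proof.* The pointwise maximum is

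$$G(x)=\gamma+\sum_i\max\{\underline m_i(x_i-z_i),\ \overline m_i(x_i-z_i)\}.$$

A hyperplane is safe for all the $\ell$ exactly when it is safe for $G$. The function $G$ is separable and piecewise linear with rational data, so Theorem 2 applies. □

To relax an interval linear program that minimizes over constraints of the form $\ell(x)\le0$, apply Theorem 7 with $z=0$ to the negative of each row and of the objective. This adds no variables or constraints. Each resulting underestimator has mean error within a factor $1+\kappa/K$ of the best one for its row.

## 7 Conclusion

This paper measured the tightness of a safe estimator against all estimators that the floating-point format can express. For separable functions with exactly computable intercept functions, class-3 estimators come within a factor $1+\kappa/K$ of the best. This includes rational hyperplanes and rows with interval coefficients. When the format is part of the input, the nearly linear dependence of the cost on $K$ is optimal under SETH.

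The results are theoretical. The algorithms use exact arithmetic, their hidden factors depend on the exponent range, and we report no experiments. The hardness results do not apply to a single fixed format. The best joint dependence on $n$ and $K$ remains open.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proceedings of SODA*, 2019.
2. A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.
3. G. Borradaile and P. Van Hentenryck. Safe and tight linear estimators for global optimization. *Mathematical Programming*, 102:495–517, 2005. Numbering follows the preprint version.
4. K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.
5. N. Brisebarre and S. Chevillard. Efficient polynomial $L^\infty$-approximations. In *Proceedings of ARITH-18*, pages 169–176, 2007.
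6. N. Brisebarre and G. Hanrot. Floating-point $L^2$-approximations to functions. In *Proceedings of ARITH-18*, 2007.
7. N. Brisebarre, J.-M. Muller, and A. Tisserand. Computing machine-efficient polynomial approximations. *ACM Transactions on Mathematical Software*, 32:236–256, 2006.
8. T. M. Chan. Approximation schemes for 0-1 knapsack. In *Proceedings of SOSA*, 2018.
9. W. Cook, S. Dash, R. Fukasawa, and M. Goycoolea. Numerically safe Gomory mixed-integer cuts. *INFORMS Journal on Computing*, 21:641–649, 2009.
10. L. Eifler and A. Gleixner. Safe and verified Gomory mixed integer cuts in a rational MIP framework. arXiv:2303.12365, 2023.
11. D. S. Hochbaum. A nonlinear knapsack problem. *Operations Research Letters*, 17:103–110, 1995.
12. S. Hongthong and R. B. Kearfott. Rigorous linear overestimators and underestimators. Technical report, University of Louisiana at Lafayette, 2004.
13. O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.
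14. L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete & Computational Geometry*, 23:207–224, 2000.
15. C. Michel, Y. Lebbah, and M. Rueher. Safe embedding of the simplex algorithm in a CSP framework. In *Proceedings of CPAIOR*, pages 210–220, 2003.
16. A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Mathematical Programming*, 99:283–296, 2004.
17. J. Ninin, F. Messine, and P. Hansen. A reliable affine relaxation method for global optimization. *4OR*, 13:247–277, 2015.
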